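\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[sort,comma,square,numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lem}{Lemma}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diam}{diam}

\title{Honest Oblique Random Forests:\\ A Short Proof of Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Oblique random forests split on linear combinations of features, so their leaves are convex polytopes. Li et al.\ showed that honest, subsampled oblique forests consistently solve local estimating equations, and hence give consistent classifiers. Their proof passes through the asymptotic normality theory of axis-aligned forests and the empirical process theory of generalized random forests. We give a direct proof of about two pages. Rescaling a convex cell shows that balanced splits shrink it. One identity for the overlap of two subsamples bounds both the noise and the largest forest weight. Monotonicity of the score then reduces consistency to finitely many parameter values. The only limit theorem quoted is the Glivenko--Cantelli theorem for boxes. The proof uses three of the six original assumptions on the score, does not use symmetry of the trees, and covers finite forests.
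\end{abstract}

\section{Introduction}
A random forest averages many decision trees, each grown on a random part of the data \cite{breiman}. Oblique forests allow the trees to split along linear combinations of features. Examples are \textsc{Sporf} \cite{sporf}, which draws sparse combinations, and \textsc{Morf} \cite{morf}, which draws combinations of neighboring features. The main theorem of Li et al.\ \cite[Theorem~1]{morf} says that the generalized random forest of Athey, Tibshirani and Wager \cite{grf} remains consistent with such splits.

The proof in \cite{morf} adapts a long chain of results. It extends Theorem~3 of \cite{grf} by way of the central limit theorem of Wager and Athey \cite{wa}, and to do so it revisits their Theorems~3 and~5, their Lemmas~2 and~4, and the theory of potential nearest neighbors. More elementary analyses exist for other settings. Bladt and Lemvig \cite{bl} treat honest regression forests as kernel smoothers. They use axis-aligned splits and growing leaves, and leave oblique splits to future work. Bettinger, Portier and Saumard \cite{bps} bound the error of balanced, randomized axis-aligned trees, and Patinier, B\'enard and T\"ornqvist \cite{pbt} prove consistency of a causal forest, in both cases with growing leaves. Results for greedy oblique trees \cite{zlx} and random tessellations \cite{oreilly} concern different algorithms. The theorem of \cite{morf} allows data-dependent polytopes, leaves of bounded size and nonsmooth scores all at once, and we know of no other proof in that generality.

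We prove this theorem from first principles, using no earlier result about forests. The classification results of \cite{morf} then follow in a few lines.

\section{Background and Related Work}
We begin with the estimation problem and the forests that solve it.

\subsection{Estimation and Classification}
Let $D_n=\{(X_i,Y_i)\}_{i=1}^n$ be independent copies of $(X,Y)$. The vector $X$ has law $\mu$ on a bounded convex set $\mc X\subset\RR^p$. A score $\psi_t(Y)\in\RR^q$ is given for each $t$ in a convex set $\Theta\subseteq\RR^q$, which may be open or closed. Put
\[
M_t(x):=\EE[\psi_t(Y)\mid X=x],\qquad
\sigma_t^2:=\sup_{x\in\mc X}\EE\big[\|\psi_t(Y)-M_t(x)\|^2\mid X=x\big].
\]
We take each $\sigma_t$ to be finite. The estimand $\theta(x)\in\Theta$ solves $M_{\theta(x)}(x)=0$. Nuisance parameters may be included among its coordinates.

In classification, $Y$ lies in a finite set $\mc Y$ and $p(y\mid x):=P(Y=y\mid X=x)$. The Bayes rule $g^*(x)$ maximizes $p(\cdot\mid x)$, and its error probability is $L^*$.

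\subsection{Random Forests}\label{sec:rf}
Tree $b\in\{1,\dots,B\}$ receives a uniformly random set $S_b\subset\{1,\dots,n\}$ of size $s$, an \emph{estimation set} $I_b\subseteq S_b$, and a random seed. Node sizes are measured on a \emph{counting set} $Q_b\subseteq S_b$ of nonrandom size. Thus $Q_b$ may be the whole subsample or either half of it. We call these choices the \emph{design} of the tree. The designs are independent and identically distributed, and independent of $D_n$.

Let $R_b(x)\subseteq\mc X$ be the leaf of tree $b$ that contains $x$. The tree weights and forest weights at $x$ are
\[
\alpha_{ib}:=\frac{\II[i\in I_b,\ X_i\in R_b(x)]}{\#\{l\in I_b: X_l\in R_b(x)\}},
\qquad
\alpha_i:=\frac1B\sum_{b=1}^B\alpha_{ib}.
\]
We allow $B=\infty$, which means $\alpha_i:=\EE[\alpha_{i1}\mid D_n]$. The generalized random forest estimate $\hat\theta_n(x)\in\Theta$ is an approximate zero, in the sense of 5A below, of
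\[
\Psi(t):=\sum_{i=1}^n\alpha_i\psi_t(Y_i).
\]
In classification the forest estimates $p(y\mid x)$ by $\hat p_n(y\mid x):=\sum_i\alpha_i\II[Y_i=y]$ and predicts a maximizer $g_n(x)$. We write $L_n$ for the error probability of $g_n$ given the data and the forest.

\subsection{Oblique Forests}
An oblique split divides a node into its parts in $\{z:a^Tz<\tau\}$ and $\{z:a^Tz\ge\tau\}$, where $a$ comes from a dictionary $\mc A\subset\RR^p$. Every node is therefore convex. As observed in \cite{morf}, for finite $\mc A$ every node is also the preimage in $\mc X$ of a box (a product of intervals) under the map $z\mapsto(a^Tz)_{a\in\mc A}$. Let $\mc K$ be the class of these preimages.

The Glivenko--Cantelli theorem for boxes says that, for independent samples from any law on $\RR^d$, empirical frequencies converge almost surely to probabilities, uniformly over all boxes \cite[Chapters 12--13]{dgl}. Apply it to the vectors $(a^TX_i)_{a\in\mc A}$. If $\hat\mu$ is the empirical measure of $N$ independent draws from $\mu$, we get
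\begin{equation}\label{eq:gc}
\sup_{K\in\mc K}|\hat\mu(K)-\mu(K)|\overset{P}{\to}0\qquad\text{as }N\to\infty .
\end{equation}

\section{Methods}
The proof has three steps. We describe each with its antecedents.

\paragraph{Shrinking the Leaves}
The use of balanced, randomized splits to shrink rectangular leaves goes back to Meinshausen \cite{meinshausen}; see also \cite{wa,bps}. Li et al.\ apply the rectangular bound to the box formed by the axis-aligned constraints of a leaf. That step needs a further argument, because a split is balanced within the polytope and need not be balanced within the box. We stay with the polytope. A standard rescaling from convex geometry shows that a cut which removes a fixed share of its volume also removes a fixed share of its width (Lemma~\ref{lem:cut}). We follow the tree only to a fixed depth, so \eqref{eq:gc} suffices and no concentration rate is needed.

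\paragraph{Averaging the Noise}
Variance bounds of order $s/n$ are due to Hoeffding \cite{hoeffding}, and Scornet, Biau and Vert \cite{sbv} bound a forest weight by the probability of being subsampled. Studying a forest through pairs of trees is also familiar \cite{breiman,oconnell}. We combine these ideas. By honesty, the noise terms of two trees are correlated only through examples that both trees see, and these examples carry expected weight $s/n$. This bounds the noise and the weights together, without $U$-statistics (Lemma~\ref{lem:overlap}).

\paragraph{Locating the Solution}
Pointwise convergence is known to be enough in convex estimation problems \cite{hp}. We apply this principle to the score itself, comparing $\hat\theta_n(x)$ with fixed test points in the manner of Minty \cite{minty}. No estimate that is uniform in the parameter is needed.

\section{Theoretical Results}
We keep the numbering of the hypotheses and results in \cite{morf}. The quantities $s$, $k$ and $B$ may depend on $n$, while $\omega$, $\pi$ and $\mc A$ do not.

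\paragraph{Specifications}
\begin{enumerate}
\item The trees have the following properties.
\begin{enumerate}
\item \emph{Subsampling.} We have $s/n\to0$ and $s\ge|Q_b|\to\infty$.
\item \emph{Honesty.} The splits of tree $b$ are determined by its design, the features $(X_i)_{i\in S_b}$ and the responses $(Y_i)_{i\in S_b\setminus I_b}$.
\item \emph{Balance.} Each child holds at least a fraction $\omega>0$ of the counting examples of its parent.
\item \emph{Randomization.} For each $j$, each split is along the basis vector $e_j$ with probability at least $\pi>0$, conditionally on the splits above it.
\item \emph{Size.} Each leaf holds at least $k\ge1$ estimation examples and at most $\eta_n|Q_b|$ counting examples, where $\eta_n\to0$. Moreover $kB\to\infty$ (for instance, $B=\infty$).
\end{enumerate}
\item The dictionary $\mc A$ is a finite set that includes $e_1,\dots,e_p$.
\end{enumerate}

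\paragraph{Assumptions}
\begin{enumerate}
\item The law $\mu$ has a density $f$ with $\varepsilon\le f\le1/\varepsilon$ on $\mc X$, for some $\varepsilon>0$.
\item (For classification.) Each function $p(y\mid\cdot)$ is Lipschitz.
\item[1A.] For each $t$, the function $x\mapsto M_t(x)$ is Lipschitz, with constant $\Lambda_t$.
\item[5A.] The estimate satisfies $\|\Psi(\hat\theta_n(x))\|\le C\max_i\alpha_i$ for a constant $C$.
\item[6A.] As functions of $t$, $-\psi_t(Y)$ is a subgradient of a convex function and $-M_t(x)$ is the gradient of a strongly convex function.
\end{enumerate}

Li et al.\ also assume symmetric trees, a smooth expected score (2A), a Lipschitz variogram (3A) and a decomposition of the score (4A). We need none of these.

We have written out four conventions that \cite{morf} inherits from the results it invokes. There the domain is $[0,1]^p$ \cite[Section~3]{grf}, leaves hold between $k$ and $2k-1$ examples \cite[Definition~4]{wa}, the forest has $B=\infty$ \cite[Definition~1]{wa}, and conditional variances are bounded \cite[Theorem~1]{wa}. Our setting includes this one. Appendix~\ref{app:conv} shows that the theorem becomes false if any of the four is simply omitted.

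\begin{theorem}\label{thm:main}
Suppose that Assumptions 1, 1A, 5A and 6A hold and that the oblique forest meets Specifications 1--2. Then $\hat\theta_n(x)\overset{P}{\to}\theta(x)$ for every $x\in\mc X$.
\end{theorem}

Taking the score to be a centered class indicator gives the classification results.

\begin{corollary}\label{cor:post}
Under Assumptions 1--2 and Specifications 1--2, $\hat p_n(y\mid x)\overset{P}{\to}p(y\mid x)$ for every $x\in\mc X$ and $y\in\mc Y$.
\end{corollary}

\begin{theorem}\label{thm:class}
Under Assumptions 1--2 and Specifications 1--2, $L_n\overset{P}{\to}L^*$.
\end{theorem}

The complete proofs are in Appendix~\ref{app:proofs}.

\section{Discussion}
The geometry of the splits enters the proof in only two ways: nodes are convex, and nodes of bounded depth obey a uniform law of large numbers. The noise bound uses no geometry, which is why potential nearest neighbors can be dispensed with. They serve in \cite{wa} to bound a variance from below, as a central limit theorem requires, while consistency needs only an upper bound. For the same reasons the argument extends at once to infinite dictionaries and to interior points of nonconvex domains (Appendix~\ref{app:var}).

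The proof gives no limit distribution. Like the original, it draws its guarantee from the axis-aligned splits and shows only that the oblique ones do not destroy consistency. Quantifying the benefit of a structured dictionary would require a finer analysis.

\appendix
\section*{Appendices}

\section{Proofs}\label{app:proofs}
Fix $x\in\mc X$. Assumption 1 and Specifications 1--2 are in force throughout.

\subsection{Convex Cell Results}
Write $w_j(K):=\sup_{z\in K}z_j-\inf_{z\in K}z_j$ for the width of $K$ along $e_j$.

\begin{lem}\label{lem:cut}
Let $K\subset\RR^p$ be bounded and convex with positive volume, and let $K'$ be a nonempty child of $K$ under a split along $e_j$. Then
\[
\left(\frac{w_j(K')}{w_j(K)}\right)^p\le\frac{\vol K'}{\vol K}.
\]
\end{lem}

\begin{proof}
Suppose that $K'=K\cap\{z_j<\tau\}$; the other child is handled symmetrically. Put $\lambda:=w_j(K')/w_j(K)$, and let $v$ minimize $z_j$ over the closure $\overline K$. The set $v+\lambda(K-v)$ lies in $\overline K$ by convexity, and its points satisfy $z_j\le v_j+w_j(K')\le\tau$. So it lies in $K'$ up to a null set. Its volume is $\lambda^p\vol K$.
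\end{proof}

\begin{lem}\label{lem:diam}
$\EE\diam R_1(x)\to0$ as $n\to\infty$.
\end{lem}

\begin{proof}
Fix a depth $m$, and let $\hat\mu$ be the empirical measure of $(X_i)_{i\in Q_1}$. By balance, every node $K$ of depth at most $m$ has $\hat\mu(K)\ge\omega^m$. Take $n$ so large that $\eta_n<\omega^m$. Then none of these nodes is a leaf, so the path to $x$ begins with nodes
\[
\mc X=K_0\supset K_1\supset\dots\supset K_m\supset R_1(x).
\]
Let $G$ be the event that the supremum in \eqref{eq:gc} is at most $\omega^m/2$, so that $P(G)\to1$. On $G$, every node $K$ of depth at most $m$ has $\frac12\hat\mu(K)\le\mu(K)\le\frac32\hat\mu(K)$. For $h<m$, apply this to $K_h$ and to its child $K_h\setminus K_{h+1}$:
\begin{equation}\label{eq:vol}
\frac{\vol(K_h\setminus K_{h+1})}{\vol K_h}
\ \ge\ \varepsilon^2\,\frac{\mu(K_h\setminus K_{h+1})}{\mu(K_h)}
\ \ge\ \frac{\varepsilon^2}{3}\,\frac{\hat\mu(K_h\setminus K_{h+1})}{\hat\mu(K_h)}
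\ \ge\ \frac{\varepsilon^2\omega}{3}.
\end{equation}
Let $T_j$ count the splits along $e_j$ among the first $m$ splits on the path. On $G$, by Lemma~\ref{lem:cut}, each of them multiplies $w_j$ by at most $\gamma:=(1-\varepsilon^2\omega/3)^{1/p}<1$. No split increases $w_j$, so $w_j(K_m)\le\gamma^{T_j}\diam\mc X$ on $G$. By randomization and conditioning on one split at a time, $\EE\gamma^{T_j}\le(1-\pi+\pi\gamma)^m$. Since a diameter is at most the sum of the $p$ widths,
\[
\EE\diam K_m\le\big(p(1-\pi+\pi\gamma)^m+P(G^c)\big)\diam\mc X .
\]
Let $n\to\infty$ and then $m\to\infty$.
\end{proof}

\subsection{Consistency Results}
Put $\rho_n:=\frac1k\left(\frac1B+\frac sn\right)$, which tends to zero.

\begin{lem}\label{lem:overlap}
Fix $t\in\Theta$ and let $\zeta_i:=\psi_t(Y_i)-M_t(X_i)$. Then
\[
\EE\sum_i\alpha_i^2\le\rho_n
\qquad\text{and}\qquad
\EE\Big\|\sum_i\alpha_i\zeta_i\Big\|^2\le\sigma_t^2\rho_n .
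\]
\end{lem}

\begin{proof}
First let $B$ be finite. The weights of tree $b$ sum to one. For $c\ne b$, the set $S_c$ is independent of them and contains each index with probability $s/n$. Hence
\begin{equation}\label{eq:overlap}
v_{bc}:=\frac1k\,\EE\sum_{i\in S_c}\alpha_{ib}=
\begin{cases}1/k,&b=c,\\ s/(nk),&b\ne c,\end{cases}
\end{equation}
and the average of $v_{bc}$ over all $B^2$ pairs is at most $\rho_n$. Since $\alpha_{ic}\le\II[i\in S_c]/k$, we have $\EE\sum_i\alpha_{ib}\alpha_{ic}\le v_{bc}$. Averaging over $(b,c)$ gives the first bound.

For the second, put $N_b:=\sum_{i\in I_b}\alpha_{ib}\zeta_i$, and let $N_{bc}$ be the same sum restricted to $i\in S_c$. Condition on all features and all designs. The responses are then independent, and each $\zeta_i$ has mean zero and second moment at most $\sigma_t^2$. Expand $\ip{N_b}{N_c}$ into terms $\alpha_{ib}\alpha_{lc}\ip{\zeta_i}{\zeta_l}$ with $i\in I_b$ and $l\in I_c$. If $i\notin S_c$, then $Y_i$ enters the term only through $\zeta_i$, because tree $b$ is honest and tree $c$ never sees example $i$. Such a term has mean zero, and so does a term with $l\notin S_b$. Therefore
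\[
\EE\ip{N_b}{N_c}=\EE\ip{N_{bc}}{N_{cb}} .
\]
Conditioning also on the responses outside $I_b$ fixes the weights of tree $b$, so
\[
\EE\|N_{bc}\|^2\le\sigma_t^2\,\EE\sum_{i\in S_c}\alpha_{ib}^2\le\sigma_t^2v_{bc}.
\]
As $v_{bc}=v_{cb}$, Cauchy--Schwarz gives $\EE\ip{N_b}{N_c}\le\sigma_t^2v_{bc}$. Averaging over $(b,c)$ gives the second bound.

The weights of the infinite forest are the conditional expectations, given $D_n$, of the weights of any finite forest. That case follows from Jensen's inequality on letting $B\to\infty$.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:main}: Consistency of the forest estimate.}
Write $\hat\theta:=\hat\theta_n(x)$ and $M(t):=M_t(x)$. For each $t$,
\[
\Psi(t)-M(t)=\sum_i\alpha_i\zeta_i+\sum_i\alpha_i\big(M_t(X_i)-M_t(x)\big).
\]
Each tree puts all its weight in the leaf that contains $x$. So 1A, 5A and Lemmas~\ref{lem:diam}--\ref{lem:overlap} give
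\begin{equation}\label{eq:point}
\EE\|\Psi(t)-M(t)\|\le\sigma_t\sqrt{\rho_n}+\Lambda_t\,\EE\diam R_1(x)\to0,
\qquad
\EE\|\Psi(\hat\theta)\|\le C\sqrt{\rho_n}\to0 .
\end{equation}
Translate $\Theta$ so that $\theta(x)=0$, and thus $M(0)=0$. By 6A there is $\kappa>0$ such that, for all $t\in\Theta$,
\begin{equation}\label{eq:mono}
\ip{\Psi(\hat\theta)-\Psi(t)}{t-\hat\theta}\ge0,
\qquad
\ip{M(t)}{t}\le-\kappa\|t\|^2 .
\end{equation}
Fix any $r>0$ small enough that $\Sigma:=\{u\in\Theta:\|u\|=2r\}$ is compact. By \eqref{eq:mono}, each $u\in\Sigma$ satisfies
\begin{equation}\label{eq:test}
\ip{M(t)}{t-u}>\kappa r^2/2
\end{equation}
with $t=u/2$. For fixed $t$, this is an open condition on $u$. Hence there is a finite, nonrandom set $F\subset\Theta$ of points of norm $r$ such that every $u\in\Sigma$ satisfies \eqref{eq:test} for some $t\in F$.

Suppose that $\|\hat\theta\|\ge2r$. Write $\hat\theta=\lambda u$ with $u\in\Sigma$ and $\lambda\ge1$, and choose $t\in F$ satisfying \eqref{eq:test}. Using first $\ip{M(t)}{t}\le0$ and then the first inequality of \eqref{eq:mono},
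\[
\frac{\lambda\kappa r^2}{2}
<\ip{M(t)}{\lambda t-\hat\theta}
\le\ip{M(t)}{t-\hat\theta}
\le\ip{M(t)-\Psi(t)+\Psi(\hat\theta)}{t-\hat\theta}.
\]
Since $\|t-\hat\theta\|\le3\lambda r$, it follows that
\[
\max_{t\in F}\|\Psi(t)-M(t)\|+\|\Psi(\hat\theta)\|>\kappa r/6 .
\]
By \eqref{eq:point} and Markov's inequality, the probability of this event tends to zero. Thus $P(\|\hat\theta\|\ge2r)\to0$ for all small $r$. \qed

\paragraph{Proof of Corollary \ref{cor:post}: Consistency of the posteriors.}
Take $\Theta=\RR$ and $\psi_t(Y)=\II[Y=y]-t$. Then $M_t(x)=p(y\mid x)-t$, $\Psi(t)=\hat p_n(y\mid x)-t$ and $\sigma_t\le1$. Assumption 2 gives 1A, and the estimate $\hat p_n(y\mid x)$ satisfies 5A with $C=0$. Assumption 6A holds because $t-a$ is the derivative of $(t-a)^2/2$. Theorem~\ref{thm:main} applies. \qed

\paragraph{Proof of Theorem \ref{thm:class}: Consistency of the classifier.}
We use the usual plug-in bound (compare \cite[Chapter~2]{dgl}). Since $g_n(x)$ maximizes $\hat p_n(\cdot\mid x)$,
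\[
0\le L_n-L^*=\int\big(p(g^*(x)\mid x)-p(g_n(x)\mid x)\big)\,d\mu(x)
\le\sum_{y\in\mc Y}\int|\hat p_n(y\mid x)-p(y\mid x)|\,d\mu(x).
\]
By Corollary~\ref{cor:post}, Fubini's theorem and bounded convergence, the expectation of the right side tends to zero. \qed

\section{Remarks on the Hypotheses}
Nothing in this appendix is used above.

\subsection{The Inherited Conventions}\label{app:conv}
In each example $p=1$, $X$ is uniform on $[0,1]$, $\Theta=\RR$ and $\psi_t(Y)=Y-t$. All of Assumptions 1A--6A of \cite{morf} hold, and consistency fails.

\emph{Domain.} Let $\mc X=[0,1]\cup\{2\}$, $f\equiv1$ and $Y=X$. Then $\hat\theta_n(2)\le1$ almost surely, while $\theta(2)=2$.

\emph{Leaf size.} A tree that never splits is balanced and randomized. With $Y=X$, the infinite forest converges to $1/2$ at every $x$.

\emph{Number of trees.} Let $Y$ be a fair sign independent of $X$. A single tree with one estimation example per leaf has $|\hat\theta_n(x)|=1$, while $\theta(x)=0$.

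\emph{Conditional variance.} Let $Y=\pm X^{-1/3}$ with an independent fair sign, and $Y=0$ at $X=0$, so that $\theta\equiv0$. Take $B=\infty$, $s=\lfloor n/\log n\rfloor$ and $Q_b=I_b$ of size $\lfloor s/2\rfloor$. Split at medians until each leaf holds one estimation example. At $x=0$, the example $i$ with the smallest feature has weight $\alpha_i=|I_b|/n\sim1/(2\log n)$. Since $X_i=O_P(1/n)$, we get $|\alpha_iY_i|\to\infty$ in probability. Given everything except the sign of $Y_i$, at least one of the two signs makes $|\hat\theta_n(0)|\ge|\alpha_iY_i|$. Hence $\liminf P(|\hat\theta_n(0)|\ge1)\ge1/2$.

\subsection{Variants}\label{app:var}
\emph{Empty leaves.} If the splits ignore the estimation features as well, a leaf may contain no estimation example, and its weights are undefined. Let $R_b(x)$ then denote the deepest node on the path to $x$ with at least $k$ estimation examples, where $k/|I_b|\to0$. Lemma~\ref{lem:overlap} is unchanged. In Lemma~\ref{lem:diam} we have $\mu(K_m)\ge\omega^m/2$ on $G$. By \eqref{eq:gc} applied to $I_1$, the node $K_m$ holds at least $k$ estimation examples with probability tending to one, and in that case $R_1(x)\subseteq K_m$. All three results follow as before.

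\emph{Infinite dictionaries.} Lemma~\ref{lem:diam} uses \eqref{eq:gc} only for intersections of $\mc X$ with at most $m$ half-spaces. These sets form a class of finite VC dimension, so \eqref{eq:gc} holds for them \cite[Chapters 12--13]{dgl}. Finiteness of $\mc A$ can therefore be dropped.

\emph{Nonconvex domains.} Let $\mc X$ be any bounded measurable set containing the closed ball of radius $\delta$ about $x$. Regard the nodes as subsets of the convex hull of $\mc X$, whose diameter is $\Delta$. Then $x+(\delta/\Delta)(K_h-x)\subseteq K_h\cap\mc X$, so $\mu(K_h)\ge\varepsilon(\delta/\Delta)^p\vol K_h$. Thus \eqref{eq:vol} holds with $\varepsilon^2(\delta/\Delta)^p$ in place of $\varepsilon^2$, and Theorem~\ref{thm:main} holds at $x$.

\end{document}
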